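\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\wb}{\bar{w}^{\mathrm{rec}}}
\newcommand{\wu}{w_u^{\mathrm{rec}}}

\begin{document}

\title{A Short Proof of the Regret Bound for Recommendation aided Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the logarithmic regret bound of Pavamana and Singh for UCB-based caching with recommendations. We derive it from one pathwise inequality, one Gaussian integral and one variance computation. The proof covers the whole stated range of parameters and gives constants no larger than the original ones. It needs no matching of contents, sample-size thresholds, ordering of gaps, union bound or peeling. The original pseudocode and the original analysis use different estimators, and we treat both: the estimator of the analysis with arbitrary recommendations from the cache, and that of the pseudocode with uniformly random ones. We also show that the latter estimator can suffer linear regret if the recommendations are unrestricted.
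\end{abstract}

\section{Introduction}

A base station that controls both a cache and a recommender can steer its users towards the contents it has stored. If the users' preferences are unknown, it must also learn what to store, and it sees requests only for what is stored already. Pavamana and Singh~\cite{PS} cast this task as a combinatorial multi-armed bandit (CMAB). Their upper confidence bound (UCB) algorithm reduces its exploration rate as the users become more willing to follow recommendations. Their main result~\cite[Theorem~1]{PS} is an explicit logarithmic bound on its regret.

After normalisation, the confidence radius of the algorithm in slot $t$ is $\sqrt{(\gamma\log t+b)/(2n)}$, where $n$ is a sample counter and $\gamma$ may be arbitrarily close to $1$. Such narrow intervals make it delicate to control the \emph{probability} that an index falls below its mean. We control the \emph{expected amount} by which it does so. This takes a few lines, and it is all that the regret requires.

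\subsection{Related Works}

The proof in~\cite{PS} adapts the matroid bandit analysis of Kveton et al.~\cite{KWAEE}. It matches cached contents with optimal ones and splits the slots at a separate threshold for each pair. It then handles one part by a three-event argument. For the other part it sorts the gaps, solves an allocation problem and invokes~\cite[Lemma~3]{KWAEE}.

That proof also applies Hoeffding's fixed-sample inequality at a random, data-dependent sample size. The usual repair, a union bound over sample sizes, turns $t^{-\gamma}$ into $t^{1-\gamma}$, which is summable only for $\gamma>2$. (The first experiment in~\cite{PS} has $\gamma\approx1.89$.) The CMAB analyses in~\cite{KWAEE} and~\cite{WC} use $\gamma=4$ and $\gamma=3$. For a single play per slot, the range $\gamma>1$ is classically reached by an additional peeling argument~\cite[Section~2.4.1]{BCB}. We know of no earlier complete proof of the bound of~\cite{PS} on its whole range.

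We borrow three ideas. Writing the regret as twice an upper bound minus a lower bound underlies the reverse amortization of Wang and Chen~\cite{WC} and the self-bounding technique of Zimmert and Seldin~\cite{ZS}. Splitting it into underestimation of the optimal arm and overestimation of the played arm is done in~\cite{RVR,MG,GHMS}. Integrating an exponential supermartingale over its parameter is the method of mixtures of Robbins and Siegmund~\cite{RS}; the form closest to ours is in Abbasi-Yadkori et al.~\cite[Sections~2 and~3]{APS}.

\paragraph*{\textbf{Our Contributions}}
We combine these ideas into a short, self-contained proof, using two observations. First, the method of mixtures loses a factor $\sqrt n$ in a tail probability, but this factor cancels in the expected shortfall of an index. The same calculation absorbs the bias caused by the algorithm's initialisation. Second, suboptimal contents need no tail bound, since a variance bound suffices. The only result that the proof of the regret bound quotes is Hoeffding's lemma. We also show that the instruction in~\cite{PS} to recommend any cached contents is valid with the estimator analysed there, but not with the one in the pseudocode.

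\paragraph*{Organisation of the paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} states the algorithm and the regret bound. Section~\ref{sec:raw} gives the example with linear regret, and Section~\ref{sec:conc} concludes. The regret bound is proved in the Appendix.

\section{System Model and Caching Problem}\label{sec:model}

We use the model of~\cite{PS}. There are $U$ users, contents $\mathcal N=\{1,\dots,N\}$ and a cache of size $C<N$. In slot $t$ the base station caches a set $y(t)$ of $C$ contents and gives each user a list of $R$ of them, where $1\le R\le C$. Each user then makes one request. Given the past and these decisions, user $u$ requests content $i$ with probability
\begin{equation}\label{eq:req}
\wu\,p_{u,t}^{\mathrm{rec}}(i)+(1-\wu)\,p_u^{\mathrm{pref}}(i).
\end{equation}
Here $p_{u,t}^{\mathrm{rec}}$ is uniform on the user's list and $p_u^{\mathrm{pref}}$ is an unknown distribution on $\mathcal N$. The acceptabilities $\wu\in[0,1]$ are known, and $\wb$ is their average. For each $i\in y(t)$ the base station observes the number $Z_i(t)\in[0,U]$ of requests for $i$. The users need not be independent within a slot.

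\subsection{Content Caching Problem}

Put $\hat p_i=\sum_u(1-\wu)p_u^{\mathrm{pref}}(i)$. Every list lies in the cache, so by~\eqref{eq:req} the expected number of hits in slot $t$, given the decisions, is $U\wb+\sum_{i\in y(t)}\hat p_i$. An optimal cache $\Y$ thus holds $C$ contents with the largest $\hat p_i$, and the regret is
\begin{equation}\label{eq:reg}
\Reg(T)=\sum_{t=1}^T\Big(\sum_{j\in\Y}\hat p_j-\sum_{i\in y(t)}\hat p_i\Big).
\end{equation}
For $j\in\Y$ and $k\notin\Y$, let $\Delta_{j,k}=\hat p_j-\hat p_k$ and
\[
\Delta_{\min,k}=\min_{j\in\Y}\Delta_{j,k},\qquad
\Delta=\min_{k\notin\Y}\Delta_{\min,k}.
\]
We assume $\Delta>0$, since otherwise the bound of~\cite{PS} is infinite.

\section{Algorithm Design}\label{sec:alg}

Given $\alpha,\eta>0$, set
\begin{gather*}
\gamma=4(1-\wb)^{1/\eta},\qquad b=\alpha\wb,\\
f(t)=\gamma\log t+b.
\end{gather*}
The hypothesis $\wb\le1-4^{-\eta}$ of~\cite{PS} says that $\gamma\ge1$. Algorithm~\ref{alg} is the algorithm of~\cite{PS}, including its initialisation, with all indices divided by $U$. We label the statistics by the slot in which they are used.

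\begin{algorithm}[ht]
\caption{The UCB algorithm of~\cite{PS}, normalised}\label{alg}
\begin{algorithmic}[1]
\STATE Set $n_i(1)=1$ and $m_i(1)=0$ for all $i$.
\FOR{$t=1,2,\dots$}
\STATE Let $I_i(t)=m_i(t)+\sqrt{f(t)/(2n_i(t))}$ for all $i$.
\STATE Cache a set $y(t)$ of $C$ contents with the largest $I_i(t)$, breaking ties arbitrarily.
\STATE Give each user a list of $R$ contents from $y(t)$.
\STATE For $i\in y(t)$, form the sample $X_i(t)$ and set
\begin{align*}
n_i(t+1)&=n_i(t)+1,\\
m_i(t+1)&=\frac{n_i(t)m_i(t)+X_i(t)}{n_i(t)+1}.
\end{align*}
\STATE Leave the statistics of the other contents unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two kinds of samples occur in~\cite{PS}, and we cover both.
\begin{itemize}
\item[(A)] \emph{Corrected counts}, as in the proof in~\cite{PS}:
\[
X_i(t)=\frac1U\Big(Z_i(t)-\sum_u\wu p_{u,t}^{\mathrm{rec}}(i)\Big).
\]
The lists are arbitrary and may depend on the past.
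\item[(B)] \emph{Raw counts}, as in the pseudocode in~\cite{PS}: $X_i(t)=Z_i(t)/U$. Given the past and $y(t)$, each list is a uniformly random $R$-subset of $y(t)$. This is automatic if $R=C$.
\end{itemize}
Section~\ref{sec:raw} shows that the condition on the lists in (B) cannot simply be dropped.

Let $\mu_i=\hat p_i/U$ in case (A) and $\mu_i=\hat p_i/U+\wb/C$ in case (B). Let $\F_t$ be the history up to and including the choice of $y(t)$; in case (A) only, include also the lists of slot $t$. The next lemma collects what we need from the request model.

\begin{lemma}\label{lem:model}
In both cases $\mu_i\ge0$ for all $i$, and $\sum_{j\in\Y}\mu_j\le1$. Conditionally on $\F_t$, the sample $X_i(t)$ of a cached content has mean $\mu_i$ and lies in an interval of length $1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

\begin{theorem}\label{thm}
Let $\wb<1-4^{-\eta}$ and $T\ge2$. In both cases (A) and (B), Algorithm~\ref{alg} satisfies
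\begin{equation}\label{eq:new}
\E[\Reg(T)]\le U^2\sum_{k\notin\Y}\frac{3f(T)+\log T}{\Delta_{\min,k}}
+\frac{2C\Delta\,e^{-2b}}{\gamma-1}.
\end{equation}
In particular, it satisfies the bound of~\cite[Theorem~1]{PS}:
\begin{align}
\E[\Reg(T)]\le{}&U^2\sum_{k\notin\Y}
\frac{16(1-\wb)^{1/\eta}\log T+4\alpha\wb}{\Delta_{\min,k}}\nonumber\\
&+\sum_{k\notin\Y}\sum_{j\in\Y}
\frac{2\Delta_{j,k}\,e^{-\alpha\wb}}{4(1-\wb)^{1/\eta}-1}.\label{eq:old}
\end{align}
\end{theorem}

\begin{remark}
At the endpoint $\wb=1-4^{-\eta}$, the right side of~\eqref{eq:old} is infinite. Our proof still gives~\eqref{eq:new} there, with $4C\Delta\log T$ as its last term: sum~\eqref{eq:opt} with $\gamma=1$.
\end{remark}

\begin{remark}
For $T=1$ all indices are tied, and~\eqref{eq:old} depends on the tie-breaking rule. If $N=2$ and $\wb=0$, the wrong choice costs $\Delta$ while the bound is $2\Delta/3$. With uniformly random ties the bound holds. Indeed, put $G=\sum_{j,k}\Delta_{j,k}$. The expected regret is $G/N\le G/2$. Since $\sum_j\Delta_{j,k}\le U\le U^2/\Delta_{\min,k}$ and $\gamma\le4$, the bound is at least $(4b+\frac23e^{-b})G\ge\frac23G$.
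\end{remark}

\begin{remark}
The proof uses the request model only through~\eqref{eq:reg} and Lemma~\ref{lem:model}. Both remain true if $p_{u,t}^{\mathrm{rec}}$ weights the list by position, as in the Zipf model of~\cite{PS}, provided that in case (B) the order of each list is also uniformly random.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
See Appendix~\ref{app:thm}.
\end{proof}

\section{Raw Counts with Arbitrary Recommendations}\label{sec:raw}

A content can look popular merely because it is recommended. As a result, \cite[Theorem~1]{PS} is false if it is read as allowing raw counts together with any choice of lists. This section is not used in the proof of Theorem~\ref{thm}.

\begin{proposition}
Let $U=R=1$, $N=3$, $C=2$, $\wb=3/4$, $\eta=2$ and $p_1^{\mathrm{pref}}=(\frac12,\frac12,0)$, so that $\gamma=2$. Run Algorithm~\ref{alg} with raw counts, recommending content $3$ when it is cached and content $1$ otherwise. Then $\E[\Reg(T)]/T\to1/8$.
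\end{proposition}

\begin{proof}
The ratio $I_i(t)/\sqrt{f(t)}$ tends to $0$ if $i$ is cached infinitely often, and to a positive limit otherwise. A content of the second kind would eventually outrank all contents of the first kind, which is absurd. So every content is cached infinitely often.

The samples of contents $2$ and $3$ are Bernoulli with conditional means $1/8$ and $3/4$. By the strong law, almost surely $m_3(t)-m_2(t)\ge1/2$ for all large $t$. If $3\notin y(t)$ in such a slot, then $2\in y(t)$ and $I_2(t)\ge I_3(t)$, which forces $n_2(t)\le2f(t)$. Each of these slots increases $n_2$, so there are $O(\log T)$ of them up to time $T$. Every slot with $3\in y(t)$ costs $1/8$. Hence $\Reg(T)/T\to1/8$ almost surely, and bounded convergence completes the proof.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

We proved the regret bound of~\cite{PS} by estimating the expected shortfall of the optimal indices and the variance of the suboptimal ones. The constants rely on the inequality $\sum_{j\in\Y}\mu_j\le1$, which holds in caching but not in a general CMAB. A natural next question is the algorithm of~\cite{PS} for unknown acceptabilities. There $f(t)$ depends on the data, and our argument does not apply as it stands.

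\begin{thebibliography}{11}
\bibitem{PS} Pavamana K J and C.~K. Singh, ``Recommendation aided caching using combinatorial multi-armed bandits,'' arXiv:2405.00080, 2024.
\bibitem{KWAEE} B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson, ``Matroid bandits: Fast combinatorial optimization with learning,'' in \emph{Proc. UAI}, 2014. arXiv:1403.5045.
\bibitem{WC} Q.~Wang and W.~Chen, ``Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications,'' in \emph{Proc. NIPS}, 2017. arXiv:1703.01610.
\bibitem{BCB} S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol.~5, 2012. arXiv:1204.5721.
\bibitem{ZS} J.~Zimmert and Y.~Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
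\bibitem{RVR} D.~Russo and B.~Van Roy, ``Learning to optimize via posterior sampling,'' \emph{Math. Oper. Res.}, vol.~39, 2014.
\bibitem{MG} P.~M\'enard and A.~Garivier, ``A minimax and asymptotically optimal algorithm for stochastic bandits,'' in \emph{Proc. ALT}, 2017. arXiv:1702.07211.
\bibitem{GHMS} A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz, ``KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022. arXiv:1805.05071.
\bibitem{RS} H.~Robbins and D.~Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Online least squares estimation with self-normalized processes: An application to bandit problems,'' arXiv:1102.2670, 2011.
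\bibitem{H} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\appendix

We write $x_+=\max\{x,0\}$. A random variable $X$ with mean $\mu$ and values in an interval of length $1$ has variance at most $1/4$. By Hoeffding's lemma~\cite{H}, it also satisfies
\begin{equation}\label{eq:hoeff}
\E\,e^{\lambda(\mu-X)}\le e^{\lambda^2/8}\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}
\begin{proof}
The first sentence follows from $\hat p_i\ge0$ and $\sum_i\hat p_i=U(1-\wb)$. In both cases $X_i(t)$ is an $\F_t$-measurable translate of $Z_i(t)/U\in[0,1]$. Its conditional mean follows from~\eqref{eq:req}. In case (A) the recommendation term is subtracted. In case (B) we have $\E[p_{u,t}^{\mathrm{rec}}(i)\mid\F_t]=1/C$ for $i\in y(t)$.
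\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
Put $\delta_k=\Delta_{\min,k}/U$ and $\delta=\Delta/U$. By~\eqref{eq:reg}, $\Reg(T)=U\sum_{t\le T}r_t$, where
\[
r_t=\sum_{j\in\Y\setminus y(t)}\mu_j-\sum_{k\in y(t)\setminus\Y}\mu_k .
\]
Lemma~\ref{lem:model} gives $r_t\le1$ and $C\delta_k\le1$. For $2\le T\le8$ this already proves~\eqref{eq:new}, because $T\le4\log T\le3f(T)+\log T$. So let $T>8$.

The two sums in $r_t$ have equally many terms, so $r_t\ge\sum_{k\in y(t)\setminus\Y}\delta_k$. Since cached contents have the largest indices, we also have
\[
r_t\le\sum_{j\in\Y\setminus y(t)}\big(\mu_j-I_j(t)\big)
+\sum_{k\in y(t)\setminus\Y}\big(I_k(t)-\mu_k\big).
\]
Twice the upper bound minus the lower bound gives
\begin{equation}\label{eq:path}
r_t\le2\sum_{j\in\Y}\big(\mu_j-I_j(t)\big)_+ +\sum_{k\notin\Y}V_k(t),
\end{equation}
where $V_k(t)=\mathbf 1\{k\in y(t)\}\,\big(2(I_k(t)-\mu_k)-\delta_k\big)$. The following two lemmas, proved in Appendices~\ref{app:short} and~\ref{app:over}, bound the two kinds of terms.

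\begin{lemma}\label{lem:short}
For $j\in\Y$ and $t\ge3$,
\[
\E\big(\mu_j-I_j(t)\big)_+\le\tfrac18(1+7\mu_j)\,e^{-f(t)}.
\]
\end{lemma}

\begin{lemma}\label{lem:over}
For $k\notin\Y$ and $T>8$,
\[
\E\sum_{t=3}^TV_k(t)\le\frac{3f(T)+\frac34\log T}{\delta_k}-2.
\]
\end{lemma}

Let $z=te^{-f(t)}=e^{-b}t^{1-\gamma}$ and $x=C\delta$. Both lie in $(0,1]$, so $z\le1/x$. Also $2z\le1/(4x)+4xz^2$. By Lemma~\ref{lem:short} and $\sum_{j\in\Y}\mu_j\le1$, the first term of~\eqref{eq:path} has expectation at most
\begin{align}
\frac{C+7}{4}\,e^{-f(t)}
&=\frac1t\Big(\frac{C-1}{4}\,z+2z\Big)
\le\frac1t\Big(\frac{C}{4x}+4xz^2\Big)\nonumber\\
&=\frac1{4\delta t}+4C\delta\,e^{-2b}\,t^{1-2\gamma}.\label{eq:opt}
\end{align}
Sum over $3\le t\le T$, comparing with integrals, and use Lemma~\ref{lem:over} and $r_1+r_2\le2$:
\begin{align*}
\frac{\E[\Reg(T)]}{U}\le{}&2+\sum_{k\notin\Y}\Big(\frac{3f(T)+\frac34\log T}{\delta_k}-2\Big)\\
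&+\frac{\log T}{4\delta}+\frac{2C\delta\,e^{-2b}}{\gamma-1}.
\end{align*}
Since $\delta$ is one of the $\delta_k$, this gives~\eqref{eq:new}. Then~\eqref{eq:old} follows from $\log T\le f(T)$, $C\Delta\le\sum_{j,k}\Delta_{j,k}$ and $b\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}
\begin{proof}
Let $S(t)=n_j(t)(\mu_j-m_j(t))$. The pair $(S,n_j)$ starts at $(\mu_j,1)$. It changes by $(\mu_j-X_j(t),1)$ when $j$ is cached, and stays fixed otherwise. By Lemma~\ref{lem:model} and~\eqref{eq:hoeff}, $\exp(\lambda S(t)-\lambda^2n_j(t)/8)$ is a supermartingale for each real $\lambda$. Fix $t\ge3$ and write $S,n,f$ for $S(t),n_j(t),f(t)$. Then
\[
\E\,e^{\lambda S-\lambda^2n/8}\le e^{\lambda\mu_j-\lambda^2/8}.
\]
Integrate over $\lambda\in\mathbb R$, using Tonelli's theorem and $\int e^{\lambda s-\lambda^2n/8}\,d\lambda=\sqrt{8\pi/n}\,e^{2s^2/n}$. This yields
\begin{equation}\label{eq:mix}
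\E\big[n^{-1/2}e^{2S^2/n}\big]\le e^{2\mu_j^2}\le1+7\mu_j,
\end{equation}
where the last step is convexity on $[0,1]$ and $e^2<8$.

Let $\xi=(\mu_j-I_j(t))_+$. If $\xi>0$, then $S/n=\sqrt{f/(2n)}+\xi$, and so $2S^2/n\ge f+\xi\sqrt{8nf}$. From $e^v\ge ev$ and $f\ge\log3>8/e^2$ we get
\[
n^{-1/2}e^{2S^2/n}\ge e^{f}\,e\sqrt{8f}\;\xi\ge8e^{f}\xi .
\]
This also holds if $\xi=0$. Take expectations and apply~\eqref{eq:mix}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:over}}\label{app:over}
\begin{proof}
Put $c=\sqrt{2f(T)}\ge2$. For $1\le n\le T$ let
\[
M_n=\sum_{s=1}^T\mathbf 1\{k\in y(s),\,n_k(s)<n\}\,\big(X_k(s)-\mu_k\big).
\]
The summands are martingale differences, and at most $n-1$ of the indicators are nonzero. Hence $\E M_n^2\le(n-1)/4$.

There is at most one slot $t\le T$ with $k\in y(t)$ and $n_k(t)=n$. In that slot $m_k(t)-\mu_k=(M_n-\mu_k)/n\le M_n/n$. Applying $2v\le\delta_k/3+3v^2/\delta_k$ to $v=M_n/n$ and summing over $n$, we obtain
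\[
\sum_{t=3}^TV_k(t)\le\sum_{n=1}^T\Big(\frac{c}{\sqrt n}-\frac{2\delta_k}{3}\Big)_+
+\frac{3}{\delta_k}\sum_{n=1}^T\frac{M_n^2}{n^2}.
\]
The last term has expectation at most $\frac{3}{4\delta_k}\sum_{n=2}^T\frac1n\le\frac{3\log T}{4\delta_k}$. In the first sum on the right, the positive terms are those with $n\le\ell$, for some $\ell\ge1$. As $\sum_{n\le\ell}n^{-1/2}\le2\sqrt\ell-1$, that sum is at most
\[
2c\sqrt\ell-\frac{2\delta_k}{3}\,\ell-c\le\frac{3c^2}{2\delta_k}-c\le\frac{3f(T)}{\delta_k}-2.\qedhere
\]
\end{proof}

\end{document}
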